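\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{assum}[theorem]{Assumption}

\newcommand{\X}{\mathcal{X}}

\title{A short convergence proof for computing T-optimal designs
via twofold adaptive discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
T-optimal designs select experiments that separate two rival models. The
2-ADAPT-MD algorithm of Mogalle, Seufert, Schwientek, Bortz and K\"ufer
computes them by enlarging a finite set of design points and a finite set of
parameters. Their main theorem states that an inner tolerance $\varepsilon$
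leads, along a subsequence, to a $2\sqrt{K\varepsilon}$-T-optimal design,
where $K$ bounds the curvature of the criterion.

We prove this theorem with one chain of inequalities and a passage to the
limit. The chain uses the fact that the algorithm never discards a fitted
parameter. This removes the inner error from the argument and strengthens the
conclusion: every accumulation point is exactly T-optimal, whatever the inner
tolerance.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

When two models explain the same process, a useful experiment is one whose
outcome they cannot both predict. The T-criterion makes this precise. It
scores an experimental plan by the lack of fit that remains after the second
model has been adjusted to the first. Maximizing the score is a maximin
problem over two sets that are usually infinite.

The 2-ADAPT-MD algorithm of Mogalle et al.\ \cite{mogalle} replaces both sets
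by growing finite subsets. An inner loop adds parameters, and an outer loop
adds design points. The inner loop has to be stopped early, so it is natural
to ask how its error affects the limit. Theorem~14 of \cite{mogalle} bounds
the effect of an inner error $\varepsilon$ by $2\sqrt{K\varepsilon}$. Our aim
is a simpler proof of that theorem. We obtain it by showing that there is no
need to track the error at all.

\subsection{Literature}

The T-criterion is due to Atkinson and Fedorov \cite{atkinson}, who improved
a design by mixing it with a single point, as in the method of Frank and
Wolfe \cite{frank}. Aletti et al.\ \cite{aletti} treat the convergence of this
scheme for the more general KL-criterion. Dette et al.\
\cite[Theorem~3.3]{dette} prove convergence when all weights are re-optimized
exactly in each step.

Mogalle et al.\ \cite{mogalle} allow inexact weights. Their proof compares the
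iterates with the exact optima of the discretized problems, using Chebyshev
duality. It then assumes that the limit violates the bound, transfers the
violation to the iterates, and shows that a line search gains more than the
inner error. A divergent telescoping sum gives the contradiction. We know of
no other proof of their theorem. Our references are to the arXiv text of
August 2022, which we have not compared with the journal version of 2024.

Later, Schmid et al.\ \cite{schmid24,schmid26} analyzed related algorithms
that discretize the design space only, for criteria with continuous
directional derivatives. In game theory, Adam et al.\
\cite[Theorem~3.1]{adam} proved by compactness that the double oracle
algorithm converges. That algorithm also enlarges two finite sets. However,
its new point is a best response to an equilibrium mixture of parameters,
whereas 2-ADAPT-MD responds to a single fitted parameter. Their theorem needs
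only continuity and compactness, which do not suffice for 2-ADAPT-MD
(Section~\ref{sec:kink}).

Both devices in our proof are classical. Testing a late iterate against an
earlier constraint along a convergent subsequence is the cutting-plane
argument of Kelley \cite{kelley} and of Blankenship and Falk
\cite{blankenship}. The one-point mixture with a quadratic remainder goes back
to \cite{frank} and is used in \cite{mogalle} as well. Our contribution is to
apply the cutting-plane argument \emph{across} outer iterations, with this
mixture as the competitor. In \cite{mogalle} it is applied only within one
call of the inner loop.

\subsection{Outline}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:alg} recalls
the algorithm. The proof is in Section~\ref{sec:main}. The remaining material
is not needed for it: Section~\ref{sec:other} covers two other ways of reading
the hypotheses in \cite{mogalle}, and Section~\ref{sec:ex} shows by examples
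how far these readings can be taken.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fundamentals of Design Theory}

Let $f_1(x)$ be a fixed reference model and $f_2(x,\theta)$ a rival model,
with design points $x\in\X\subset\mathbb{R}^{d_x}$ and parameters
$\theta\in\Theta\subset\mathbb{R}^{d_\theta}$. Put
\[
\varphi(x,\theta):=\Vert f_1(x)-f_2(x,\theta)\Vert^2 .
\]
The following part of the standing assumptions of \cite{mogalle} is in force
throughout.

\begin{assum}[Models]
The sets $\X$ and $\Theta$ are non-empty and compact, and $\varphi$ is
continuous.
\end{assum}

A \emph{design} on $S\subset\X$ is a Borel probability measure on $S$. We write
$\Xi(S)$ for the set of these designs and $\delta_x$ for the unit mass at $x$.
Convergence of designs means weak convergence. The only result we import is
that the probability measures on a compact metric space form a compact
metrizable space in the weak topology \cite[Theorem~II.6.4]{partha}.

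\subsection{The T-criterion}

\begin{defi}[T-Criterion]
For $\xi\in\Xi(\X)$ and $\theta\in\Theta$, let
\[
T(\xi,\theta):=\int_\X\varphi(x,\theta)\,\xi(dx),\qquad
T(\xi):=\min_{\theta\in\Theta}T(\xi,\theta).
\]
A minimizing $\theta$ is a \emph{best fit} for $\xi$. The design $\xi$ is
\emph{regular} if it has only one best fit, and \emph{T-optimal} if it
maximizes $T(\cdot)$ over $\Xi(\X)$.
\end{defi}

\begin{defi}[$\varepsilon$-T-Optimal Designs]
Let $\psi(x,\xi;\theta):=\varphi(x,\theta)-T(\xi,\theta)$. A design $\xi$ is
\emph{$\varepsilon$-T-optimal on $S$} if it has a best fit $\theta$ with
$\psi(x,\xi;\theta)\le\varepsilon$ for all $x\in S$.
\end{defi}

For regular designs this is the definition in \cite{mogalle}. If $\theta$ is a
best fit for $\xi$, then every design $\eta$ satisfies
\begin{equation}\label{eq:gap}
T(\eta)\le T(\eta,\theta)\le\max_{x\in\X}\varphi(x,\theta)
=T(\xi)+\max_{x\in\X}\psi(x,\xi;\theta).
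\end{equation}
In particular, a design that is $0$-T-optimal on $\X$ is T-optimal.

\begin{lem}[Continuity]\label{lem:cont}
If $(\xi_j,\theta_j)\to(\xi,\theta)$, then
$T(\xi_j,\theta_j)\to T(\xi,\theta)$. If, moreover, each $\theta_j$ is a best
fit for $\xi_j$, then $\theta$ is a best fit for $\xi$.
\end{lem}
\begin{proof}
The first claim holds because
$\varphi(\cdot,\theta_j)\to\varphi(\cdot,\theta)$ uniformly and $\xi_j\to\xi$
weakly. For the second, pass to the limit in
$T(\xi_j,\theta_j)\le T(\xi_j,\theta')$ for each $\theta'\in\Theta$.
\end{proof}

\section{The 2-ADAPT-MD Algorithm}\label{sec:alg}

We recall Algorithms 1 and 2 of \cite{mogalle}, changing only the notation.

\subsection{The DISC-MD Sub-Routine}

DISC-MD receives non-empty finite sets $S\subset\X$ and
$\dot\Theta\subset\Theta$. In one pass it solves
\begin{equation}\label{eq:lp}
\max_{\xi\in\Xi(S)}\ \min_{\theta\in\dot\Theta}T(\xi,\theta),
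\end{equation}
which is a linear program in the weights, and adds a best fit for the solution
to $\dot\Theta$. After one or more passes, it returns the last solution and the
enlarged set $\dot\Theta$.

\subsection{The Outer Loop}

Starting from non-empty finite sets $\X_1$ and $\dot\Theta$, iteration
$n=1,2,\dots$ has three steps.
\begin{enumerate}
\item Call DISC-MD on $\X_n$ and $\dot\Theta$. Denote the returned design by
$\xi_n$, and keep the enlarged set $\dot\Theta$.
\item Compute a best fit $\theta_n$ for $\xi_n$ and add it to $\dot\Theta$.
\item Compute a maximizer $x_n$ of $\varphi(\cdot,\theta_n)$ on $\X$ and set
$\X_{n+1}:=\X_n\cup\{x_n\}$.
\end{enumerate}
Convergence statements refer to the infinite run, without an outer stopping
rule. Let $\dot\Theta_m$ be the parameter set in the last linear program of
iteration $m$. By construction:
\begin{itemize}
\item[(A1)] $\xi_m$ maximizes $\min_{\theta\in\dot\Theta_m}T(\cdot,\theta)$
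over $\Xi(\X_m)$.
\item[(A2)] If $n<m$, then $\X_n\cup\{x_n\}\subset\X_m$ and
$\theta_n\in\dot\Theta_m$.
\end{itemize}

\section{Convergence}

\subsection{Convergence of the 2-ADAPT-MD Algorithm}\label{sec:main}

The constant $K$ of \cite{mogalle} is a bound on the second-order remainder of
$T$ along segments. We use it in the following form.

\begin{assum}[Curvature Bound]\label{ass:K}
There is a $K\ge0$ such that, for every regular design $\xi$ with best fit
$\theta$, all $x\in\X$ and all $\alpha\in(0,1]$,
\begin{equation}\label{eq:K}
T\big((1-\alpha)\xi+\alpha\delta_x\big)
\ge T(\xi,\theta)+\alpha\,\psi(x,\xi;\theta)-K\alpha^2 .
\end{equation}
\end{assum}

This is the inequality used in the proof in \cite{mogalle}. Display (11) of
that paper prints only the upper estimate of the remainder. We return to this
point in Section~\ref{sec:other}.

Theorem~14 of \cite{mogalle} supposes that each $\xi_n$ is regular and
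$\varepsilon$-T-optimal on its finite design space, for some $\varepsilon>0$.
It concludes that a subsequence converges to a design that is
$2\sqrt{K\varepsilon}$-T-optimal on $\X$. The next theorem contains this
statement.

\begin{theorem}[Convergence of 2-ADAPT-MD]\label{thm:main}
Let Assumption~\ref{ass:K} hold, and let every $\xi_n$ be regular. Then
$(\xi_n,\theta_n)$ has a convergent subsequence. For the limit
$(\hat\xi,\hat\theta)$ of any such subsequence, $\hat\theta$ is a best fit for
$\hat\xi$ and
\[
\max_{x\in\X}\psi(x,\hat\xi;\hat\theta)\le0 .
\]
Thus $\hat\xi$ is T-optimal, and it is $2\sqrt{K\varepsilon}$-T-optimal on
$\X$ for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
A convergent subsequence exists because $\Xi(\X)\times\Theta$ is compact. Let
$(\xi_{n_j},\theta_{n_j})\to(\hat\xi,\hat\theta)$. By Lemma~\ref{lem:cont},
$\hat\theta$ is a best fit for $\hat\xi$.

Fix $x\in\X$ and $\alpha\in(0,1]$. For $n<m$, put
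$\eta:=(1-\alpha)\xi_n+\alpha\delta_{x_n}$. By (A2), we have
$\theta_n\in\dot\Theta_m$ and $\eta\in\Xi(\X_m)$. Hence
\begin{align}
T(\xi_m,\theta_n)
&\ge\min_{\theta\in\dot\Theta_m}T(\xi_m,\theta)
\ \ge\ \min_{\theta\in\dot\Theta_m}T(\eta,\theta)
\ \ge\ T(\eta)\label{eq:chain}\\
&\ge T(\xi_n,\theta_n)+\alpha\,\psi(x,\xi_n;\theta_n)-K\alpha^2 .\nonumber
\end{align}
The second inequality is (A1). The last is \eqref{eq:K} at the point $x_n$,
together with $\varphi(x_n,\theta_n)\ge\varphi(x,\theta_n)$.

Take $n=n_j$ and $m=n_{j+1}$, and let $j\to\infty$. Both $T(\xi_m,\theta_n)$
and $T(\xi_n,\theta_n)$ tend to $T(\hat\xi,\hat\theta)$, which leaves
$\psi(x,\hat\xi;\hat\theta)\le K\alpha$. Now let $\alpha\downarrow0$.
\end{proof}

\begin{rem}[Non-Regular Limits]
If $\hat\xi$ has several best fits, the expression $\psi(x,\hat\xi)$ in
\cite{mogalle} can also be understood as the one-sided derivative of $T$
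towards $\delta_x$. That derivative is non-positive too, since $\hat\xi$
maximizes $T$. For the same reason, $\psi(x,\hat\xi;\theta)\le0$ for any other
best fit $\theta$ with which \eqref{eq:K} holds at $\hat\xi$.
\end{rem}

\begin{cor}[Finite Termination]
Under the hypotheses of Theorem~\ref{thm:main}, the gaps
$g_n:=\max_{x\in\X}\psi(x,\xi_n;\theta_n)$ tend to $0$, and
$T(\xi_n)\to\max_{\xi}T(\xi)$. So for every $\tau>0$, the stopping test
$g_n\le\tau$ is passed after finitely many iterations.
\end{cor}
\begin{proof}
By \eqref{eq:gap}, $0\le\max_\xi T(\xi)-T(\xi_n)\le g_n$. The function
$(\xi,\theta)\mapsto\max_x\psi(x,\xi;\theta)$ is continuous on the compact
space $\Xi(\X)\times\Theta$ and non-positive at every accumulation point of
$(\xi_n,\theta_n)$. Therefore $\limsup g_n\le0$.
\end{proof}

\subsection{Convergence under Other Readings of the Hypotheses}
\label{sec:other}

Neither Assumption~\ref{ass:K} nor regularity of the iterates is required in
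this subsection. Given an accumulation point $\hat\xi$ of $(\xi_n)$, choose a
subsequence with
$(\xi_{n_j},\theta_{n_j},x_{n_j})\to(\hat\xi,\hat\theta,\hat x)$. Then
$\hat\theta$ is a best fit for $\hat\xi$, and by continuity $\hat x$ maximizes
$\varphi(\cdot,\hat\theta)$. Consequently,
\begin{equation}\label{eq:limitgap}
\max_{x\in\X}\psi(x,\hat\xi;\hat\theta)=\varphi(\hat x,\hat\theta)-T(\hat\xi).
\end{equation}

First, one may take display (11) of \cite{mogalle} as printed. It then holds
for all models with $K=0$, because any best fit $\theta$ for $\xi$ gives
\[
T\big((1-\alpha)\xi+\alpha\eta\big)
\le T\big((1-\alpha)\xi+\alpha\eta,\theta\big)
=T(\xi)+\alpha\int_\X\psi(x,\xi;\theta)\,\eta(dx).
\]
Even so, the conclusion remains true if the limit is regular, which is the case
in which \cite[Proposition~6]{mogalle} defines $\psi(x,\hat\xi)$.

\begin{prop}[Convergence without a Curvature Bound]\label{prop:noK}
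Every regular accumulation point $\hat\xi$ of the iterates of 2-ADAPT-MD is
$0$-T-optimal on $\X$.
\end{prop}
\begin{proof}
We replace \eqref{eq:K} by the envelope argument of Danskin \cite{danskin}.
For $\alpha\in(0,1]$, let $\vartheta_\alpha$ be a best fit for
$\eta_\alpha:=(1-\alpha)\hat\xi+\alpha\delta_{\hat x}$. The criterion
$T(\cdot)$ is continuous, being the minimum of a jointly continuous function
over a compact set. The first line of \eqref{eq:chain} uses only (A1) and
(A2), and in the limit it gives $T(\hat\xi)\ge T(\eta_\alpha)$. Thus
\[
T(\hat\xi)\ge T(\eta_\alpha,\vartheta_\alpha)
\ge(1-\alpha)T(\hat\xi)+\alpha\,\varphi(\hat x,\vartheta_\alpha),
\]
that is, $\varphi(\hat x,\vartheta_\alpha)\le T(\hat\xi)$. As
$\alpha\downarrow0$, every accumulation point of $\vartheta_\alpha$ is a best
fit for $\hat\xi$ by Lemma~\ref{lem:cont}. Regularity forces
$\vartheta_\alpha\to\hat\theta$, so \eqref{eq:limitgap} is non-positive.
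\end{proof}

Second, one may regard DISC-MD as a black box of which only the tolerance is
known. Then (A1) is lost, but the usual cutting-plane argument
\cite{blankenship,adam} applies to the design points.

\begin{prop}[Convergence with an Arbitrary Inner Solver]\label{prop:box}
Replace DISC-MD by any procedure for which $\xi_n\in\Xi(\X_n)$ and
$\psi(x,\xi_n;\theta_n)\le\varepsilon$ for all $x\in\X_n$. Then every
accumulation point $\hat\xi$ is $\varepsilon$-T-optimal on $\X$.
\end{prop}
\begin{proof}
For $n=n_j$ and $m=n_{j+1}$ we have $x_n\in\X_m$, so
$\varphi(x_n,\theta_m)-T(\xi_m,\theta_m)\le\varepsilon$. The left-hand side
tends to \eqref{eq:limitgap}.
\end{proof}

This yields the bound $2\sqrt{K\varepsilon}$ whenever $\varepsilon\le4K$. The
argument in \cite{mogalle} applies only for $\varepsilon<K$, since its step
length exceeds $\sqrt{\varepsilon/K}$ and must lie in $[0,1]$. For DISC-MD
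itself, Theorem~\ref{thm:main} has no such restriction.

\section{Examples}\label{sec:ex}

We show that the bound $2\sqrt{K\varepsilon}$ can fail in the cases that
Propositions~\ref{prop:noK} and~\ref{prop:box} leave out.

\subsection{A Non-Regular Limit without a Curvature Bound}\label{sec:kink}

Let $\X=\{-1,0,1\}$, $\Theta=[-1,2]$, $f_1=0$ and $f_2=\sqrt\varphi$, where
\[
\varphi(\pm1,\theta)=2+(\theta-1)_+^2\mp\theta,\qquad
\varphi(0,\theta)=\tfrac52,\qquad t_+:=\max\{t,0\}.
\]
Start 2-ADAPT-MD with $\X_1=\{-1,1\}$ and $\dot\Theta=\{-1,2\}$. A design on
$\X_1$ is determined by its mean $u$, and
$T(\xi,\theta)=2+(\theta-1)_+^2-u\theta$.

Suppose that $\dot\Theta=\{-1\}\cup P$ with $2\in P\subset(1,2]$. The
objective of \eqref{eq:lp} is the minimum of the increasing function $2+u$ and
finitely many decreasing affine functions of $u$. Its unique maximizer is
\[
u=\min_{\theta\in P}\frac{(\theta-1)^2}{\theta+1}\in\big(0,\tfrac13\big].
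\]
This design has the unique best fit $\theta=1+u/2$. Adding it preserves the
form of $\dot\Theta$, and the next mean is at most $u^2/8$. Moreover,
$\varphi(-1,\theta)$ exceeds both $\varphi(0,\theta)$ and $\varphi(1,\theta)$,
so the point $0$ is never added.

By induction, all iterates are regular, their gaps equal $\theta(1+u)<2$, and
they converge to $\hat\xi=\frac12(\delta_{-1}+\delta_1)$. The best fits for
$\hat\xi$ form the interval $[-1,1]$, and each gives
$\psi(0,\hat\xi;\theta)=\frac12$. This is also the derivative of $T$ towards
$\delta_0$. Hence the bound $2\sqrt{K\varepsilon}$ fails for $\varepsilon=2$
and $K=0$. If non-regular limits are admitted, the printed upper estimate
therefore cannot take the place of \eqref{eq:K}.

\subsection{An Inner Solver That Exhausts Its Tolerance}

Let $\X=\X_1=\{0,1\}$, $\Theta=\{0\}$, $f_1(x)=\sqrt\varepsilon\,x$ and
$f_2=0$. All designs are regular and $T(\xi)=\varepsilon\,\xi(\{1\})$ is
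linear, so \eqref{eq:K} holds for every $K\ge0$. A solver that always returns
$\delta_0$ meets the hypothesis of Proposition~\ref{prop:box}, and its limit
has gap exactly $\varepsilon$. Thus that proposition is sharp, and for
arbitrary inner solvers the bound $2\sqrt{K\varepsilon}$ fails when
$\varepsilon>4K$.

\section{Conclusion}

The convergence theorem of Mogalle et al.\ follows from the chain
\eqref{eq:chain}: a late iterate is tested at an earlier parameter and compared
with a small step from the earlier design. The proof needs no duality theorem,
no auxiliary sequence of exact optima, no line search and no summation of
gains.

It also shows that the inner tolerance does not limit the accuracy of
2-ADAPT-MD. Under the curvature and regularity hypotheses of the original
theorem, even one pass of DISC-MD per outer iteration makes every accumulation
point T-optimal. As in \cite{mogalle}, the analysis assumes that the linear
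programs, the fits and the searches for new points are solved globally.

\end{document}
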